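\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\aff}{\mathrm{aff}}

\begin{document}

\title{Optimal Estimation for a Stochastic Inverse Source Problem: The Sharp Rate and the Exact Minimax Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $f$ in $du=Au\,dt+R(t)f\,dt+g\,dw$ from $N^2$ independent terminal observations, where $w$ is a scalar Brownian motion and $R$ is bounded and bounded away from zero. For $f$ in a ball of $\mathcal D(A^2)$ and $g$ in a ball of $L^2$, Song and Zhang bounded the mean squared error by $CN^{-4/3}$. We show that the optimal order on this class is $N^{-8/5}$, and that Tikhonov regularization attains it with a different parameter. Our main result determines the constant. For balls of $\mathcal D((-A)^s)$ with $s\ge2$, and $R$ having a left limit at the final time, we find the exact asymptotic minimax risk among all estimators. It is given by a one-dimensional bounded normal mean problem, and it is attained by a nonlinear two-stage estimator that does not use $g$. The exact constant for affine estimators is also found, and it is strictly larger. The proof rests on a sharp bound for the Bayes risk under the correlations that a single Brownian motion creates between the Fourier modes.
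\end{abstract}

\section{Introduction}

In an inverse problem for a stochastic partial differential equation, the data are random even when they are measured exactly. Uniqueness and stability for such problems have been studied extensively; see the survey of L\"u and Wang \cite{LW}. For parabolic equations, Dou and Du \cite{DD} analyzed Tikhonov regularization from terminal values, and Wang and L\"u \cite{WL} proved stability estimates for point sources. Song and Zhang \cite{SZ} considered the recovery of a distributed source from finitely many independent terminal states. They proposed a weighted Bayesian method and estimated the error in terms of the number of observations.

The statistical theory of regularization suggests that such estimates can be improved by using the structure of the noise \cite{BHMR}. For repeated measurements, Harrach, Jahn and Potthast \cite{HJP} obtained the deterministic rates, and Jahn \cite{Jahn} obtained faster rates when the variances of the Fourier coefficients decay polynomially. Exact constants are known mainly for independent coefficients, where Pinsker's theorem \cite{Pin} shows, under suitable conditions, that a linear filter is asymptotically optimal. Neither independence nor a regular decay of the variances is available in the model of \cite{SZ}. We therefore ask three questions.
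\begin{itemize}
\item Q1: What is the best possible order of the error?
\item Q2: What is the best possible constant, and can it be reached when the noise intensity is unknown?
\item Q3: Can an affine method, such as Tikhonov regularization or a Gaussian posterior mean, reach that constant?
\end{itemize}

The model is
\begin{equation}\label{model}
\left\{\begin{aligned}
du&=Au\,dt+R(t)f(x)\,dt+g(x)\,dw(t), &&(x,t)\in D\times(0,T],\\
u&=0, &&(x,t)\in\partial D\times(0,T],\\
u&=u_0, &&x\in D,\ t=0.
\end{aligned}\right.
\end{equation}
Here $D\subset\mathbb R^d$ is a bounded Lipschitz domain and $w$ is a real Brownian motion. The operator $Av=\sum_{i,j}(a_{ij}v_{x_i})_{x_j}-cv$ is symmetric and uniformly elliptic, with $a_{ij},c\in C^1(\bar D)$ and $c\ge0$. We know $A$, $R$ and $u_0$, and we observe independent copies
\begin{equation}\label{data}
h^{(i)}=u^{(i)}(\cdot,T)\in L^2(D),\qquad i=1,\dots,N^2,
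\end{equation}
where $N^2\ge2$ is an integer.

Let $(\lambda_j,\varphi_j)$ be the Dirichlet eigensystem of $-A$. We write $\|\cdot\|$ for the $L^2(D)$ norm, $v_j=(v,\varphi_j)$, and $\|v\|_s^2=\sum_j\lambda_j^{2s}v_j^2$. Given a prior guess $f^0\in L^2(D)$ and $K,M>0$, put
\[
\Theta_s=\{(f,g):\ \|f-f^0\|_s\le K,\ \|g\|\le M\}.
\]
Theorems 3.2 and 5.1 of \cite{SZ} give the error bound $C(M/N)^{4/3}$ on $\Theta_2$. The smoothness norm is denoted there by $H^2(D)$, but the norm used in the proof is $\|\cdot\|_2$.

\medskip
{\bf The results of this paper are as follows.}

We assume throughout that $R$ is bounded and bounded away from zero. On $\Theta_2$, the Tikhonov estimator of \cite{SZ} has mean squared error at most $CK^{2/5}(M/N)^{8/5}$ once its parameter is changed (Theorem \ref{thm:tik}). No estimator has a better order on this class (Theorem \ref{thm:low}). This answers Q1.

The main result, Theorem \ref{thm:main}, answers Q2 for every $s\ge2$. For $s=2$, and when the left limit $R(T-)$ exists, it reads
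\begin{equation}\label{intro}
\inf_{\hat f}\sup_{\Theta_2}\E\|\hat f-f\|^2=(B_2+o(1))\,K^{2/5}\Big(\frac{M}{\sqrt2\,R(T-)\,N}\Big)^{8/5},\qquad B_2=\sup_{t>0}t^{-2/5}\rho(t).
\end{equation}
Here $\rho(t)$ is the minimax risk for a normal mean in $[-t,t]$ with unit variance. The infimum is over all estimators, and these do not know $g$. Over affine estimators, $B_2$ is replaced by the strictly larger number $4^{4/5}/5$, so the answer to Q3 is negative.

The improved exponent comes from the same effect as in \cite{BHMR,Jahn}. The lower bound uses the method of the hardest one-dimensional subproblem, developed for linear functionals by Ibragimov and Khasminskii \cite{IK} and Donoho and Liu \cite{DL}. That method usually identifies the nonlinear minimax risk only up to a factor. The new point is the matching upper bound (Theorem \ref{thm:key}), which shows that here it loses nothing, although the whole function is estimated. We know of no earlier exact constant for this model.

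Section 2 reduces the problem to a sequence model. Section 3 treats regularization, lower bounds and affine estimators. Section 4 proves the Bayes risk bound. Section 5 constructs the two-stage estimator and proves the main theorem. Section 6 concludes, and the Appendix verifies three elementary inequalities.

\section{Preliminaries}

\subsection{Mild solution and its covariance}

The standing hypothesis is that of \cite{SZ}.

\begin{Assumption}\label{ass}
We have $u_0,f,g\in L^2(D)$ and $R\in L^\infty(0,T)$, and $R\ge c_R>0$ almost everywhere.
\end{Assumption}

Set
\[
b_j=\int_0^Te^{-\lambda_j(T-t)}R(t)\,dt,\qquad c_0=c_R(1-e^{-\lambda_1T}),\qquad R_*=\liminf_{j\to\infty}\lambda_jb_j .
\]
Then $c_0\le\lambda_jb_j\le\|R\|_{L^\infty}$. If $R(T-)$ exists, dominated convergence gives $\lambda_jb_j\to R(T-)=R_*$. We also use Weyl's law $\lambda_j\sim Cj^{2/d}$ \cite{BS}, which implies $\lambda_{j+1}/\lambda_j\to1$.

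The mild solution of \eqref{model} satisfies
\[
(u(T),\varphi_j)=e^{-\lambda_jT}u_{0,j}+b_jf_j+g_j\int_0^Te^{-\lambda_j(T-t)}dw(t).
\]
For $\lambda>0$, let $Z(\lambda)$ be $\int_0^Te^{-\lambda(T-t)}dw(t)$ divided by its standard deviation. The data \eqref{data} are equivalent to
\begin{equation}\label{seq}
X_j^{(i)}:=\frac{h^{(i)}_j-e^{-\lambda_jT}u_{0,j}}{b_j}-f_j^0=f_j-f_j^0+\sigma_jZ^{(i)}(\lambda_j),
\end{equation}
where the $Z^{(i)}$ are independent copies of $Z$, and $\sigma_j$ has the sign of $g_j$ and satisfies
\begin{equation}\label{sigma}
\sigma_j^2=\frac{\lambda_jg_j^2\,(1-e^{-2\lambda_jT})}{2(\lambda_jb_j)^2}.
\end{equation}
We write $\bar X_j$ for the sample mean. Its variance is $\sigma_j^2/N^2$.

\begin{lemma}\label{lem:corr}
Let $S(z)=(z-1)^2/(4z)$. For all $\lambda,\lambda'>0$,
\[
\E[Z(\lambda)Z(\lambda')]\ge\frac{2\sqrt{\lambda\lambda'}}{\lambda+\lambda'}=\big(1+S(\lambda/\lambda')\big)^{-1/2}.
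\]
\end{lemma}
\begin{proof}
Put $a=e^{-\lambda T}$ and $b=e^{-\lambda'T}$. By It\^o's isometry, the left side equals the middle term multiplied by $(1-ab)/\sqrt{(1-a^2)(1-b^2)}$. This factor is at least one.
\end{proof}

\subsection{Minimax risk and the bounded normal mean}

For $s>0$ we use the notation
\[
p=2s,\qquad P=p+1,\qquad \theta=1/P .
\]
Let $\RR_N=\inf_{\hat f}\sup_{\Theta_s}\E\|\hat f-f\|^2$, where $\hat f$ ranges over all measurable functions of the data. Let $\RR_N^{\aff}$ be the same infimum over continuous affine functions of $(h^{(1)},\dots,h^{(N^2)})$. The noise level $\delta$, the critical frequency $\Lambda$ and the error scale $r_N$ are
\begin{equation}\label{scales}
\delta=\frac{M}{\sqrt2\,R_*N},\qquad \Lambda=(K/\delta)^{2\theta},\qquad r_N^2=K^{2\theta}\delta^{2(1-\theta)}=K^2\Lambda^{-p}=\delta^2\Lambda .
\end{equation}

For a standard normal variable $G$, let
\[
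\rho(t)=\inf_{\psi}\sup_{|\mu|\le t}\E(\psi(\mu+G)-\mu)^2 .
\]
The function $\rho$ is continuous, and the corresponding infimum over affine $\psi$ is $t^2/(1+t^2)$. We use the known bounds
\begin{equation}\label{rho}
\max\Big\{\frac45\,\frac{t^2}{1+t^2},\ \frac{t^2}{\pi^2+t^2}\Big\}\le\rho(t)<\frac{t^2}{1+t^2},\qquad t>0 .
\end{equation}
The first lower bound is the theorem of Donoho, Liu and MacGibbon \cite{DLM} that the Ibragimov--Khasminskii constant is at most $1.25$. The second is the van Trees inequality \cite{GL} for the $\cos^2$ prior on $[-t,t]$. The strict upper bound follows by clipping the best affine rule to $[-t,t]$.

Define
\begin{equation}\label{Bdef}
B_s=\sup_{t>0}t^{-2\theta}\rho(t),\qquad B_s^{\aff}=\sup_{t>0}\frac{t^{2-2\theta}}{1+t^2}=\frac{p^{1-\theta}}{P}.
\end{equation}
Both suprema are attained, so \eqref{rho} gives
\begin{equation}\label{Bbounds}
B_s<B_s^{\aff}\le\tfrac54B_s,\qquad B_s^{P}\ge\max\{(4/5)^P,\pi^{-2}\}\,\frac{p^p}{P^P}.
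\end{equation}
In particular, $0.485<B_2<B_2^{\aff}=0.606\ldots$

\section{The stochastic inverse problem}

\subsection{Regularization}

Define $F\varphi_j=b_j\varphi_j$, and let $h^{\delta,N}$ be the sample mean of the data minus $e^{TA}u_0$. Then $h^{\delta,N}=Ff+\xi/N$, where $\xi$ is centered Gaussian and $\E\xi_j^2\le g_j^2/(2\lambda_j)$. Following \cite{SZ}, let $f_\gamma$ minimize
\[
v\mapsto\|\beta(Fv-h^{\delta,N})\|^2+\gamma\|v-f^0\|^2 .
\]
We take a deterministic weight $\beta\in C^2(\bar D)$ with $0<\beta\le\beta_{\max}$ on $\bar D$. By the product rule, multiplication by $\beta^{-2}$ is bounded on $\mathcal D(A)$ with the norm $\|\cdot\|_1$. Let $C_\beta$ be its operator norm. In the unweighted case $C_\beta=\beta_{\max}=1$.

\begin{theorem}\label{thm:tik}
Under Assumption \ref{ass}, let $(f,g)\in\Theta_2$ and $\gamma=(M/(KN))^{4/5}$. Then
\[
\E\|f_\gamma-f\|^2\le\Big(\frac{C_\beta^2}{c_0^4}+\frac{\beta_{\max}}{4c_0}\Big)K^{2/5}\Big(\frac MN\Big)^{8/5}.
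\]
\end{theorem}
\begin{proof}
Put $L=\beta F$ and $V=(L^*L+\gamma)^{-1}L^*\beta$. The normal equation gives
\[
f_\gamma-f=-\gamma(L^*L+\gamma)^{-1}(f-f^0)+V\xi/N .
\]

Step 1: The bias. We have $f-f^0=L^*Lv$ with $v=F^{-1}\beta^{-2}F^{-1}(f-f^0)$, and $\|v\|\le C_\beta K/c_0^2$. So the bias has norm at most $\gamma C_\beta K/c_0^2$.

Step 2: The variance. Since $\|VF\|\le1$ and $\|V\|\le\beta_{\max}/(2\sqrt\gamma)$, we have $\|VF^{1/2}\|^2=\|VFV^*\|\le\beta_{\max}/(2\sqrt\gamma)$. Also $\E\|F^{-1/2}\xi\|^2\le\sum_jg_j^2/(2\lambda_jb_j)\le M^2/(2c_0)$. So the variance is at most $\beta_{\max}M^2/(4c_0N^2\sqrt\gamma)$.

Adding the squared bias and the variance, and inserting $\gamma$, proves the claim.
\end{proof}

\begin{remark}
The parameter must be changed. The bias has norm at least $\gamma\|f-f^0\|/(\|L\|^2+\gamma)$. Hence the choice $\gamma\asymp N^{-2/3}$ of \cite{SZ} gives an error of exact order $N^{-4/3}$ whenever $f\ne f^0$. Theorem \ref{thm:tik} does not cover the data-dependent weights used in the algorithm of \cite{SZ}, but the lower bounds for $\RR_N$ below apply to them.
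\end{remark}

\subsection{Lower bounds and affine estimators}

\begin{theorem}\label{thm:low}
Under Assumption \ref{ass}, for every $s>0$,
\[
\liminf_{N\to\infty}r_N^{-2}\RR_N>0,\qquad \limsup_{N\to\infty}r_N^{-2}\RR_N\ge B_s,\qquad \limsup_{N\to\infty}r_N^{-2}\RR_N^{\aff}=B_s^{\aff}.
\]
If $R(T-)$ exists, then $\liminf r_N^{-2}\RR_N\ge B_s$ and $\lim r_N^{-2}\RR_N^{\aff}=B_s^{\aff}$.
\end{theorem}
\begin{proof}
Step 1: Lower bounds. Take $g=M\varphi_j$ and $f=f^0+\mu\varphi_j$ with $|\mu|\le K\lambda_j^{-s}$. Every coordinate in \eqref{seq} except the $j$th vanishes, and $\bar X_j$ is sufficient for $\mu$. Put
\[
x=\lambda_j/\Lambda,\qquad \chi_j=(1-e^{-2\lambda_jT})R_*^2/(\lambda_jb_j)^2 .
\]
Then $\sigma_j^2/N^2=\chi_jx\,r_N^2$ and $K^2\lambda_j^{-p}=x^{-p}r_N^2$. By scaling,
\begin{equation}\label{onedim}
r_N^{-2}\RR_N\ge\chi_jx\,\rho\big(\chi_j^{-1/2}x^{-P/2}\big).
\end{equation}
The same bound holds for $\RR_N^{\aff}$ with $t^2/(1+t^2)$ in place of $\rho(t)$. Indeed, averaging an affine rule over permutations of the sample makes it an affine function of $\bar X_j$ and does not increase its risk.

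Fix $t>0$. Choose a subsequence of indices $j$ along which $\chi_j\to1$, and choose $N=N(j)$ so that $x\to t^{-2\theta}$. The right side of \eqref{onedim} tends to $t^{-2\theta}\rho(t)$. Optimizing in $t$ gives the lower bounds for both upper limits.

Since $\lambda_{j+1}/\lambda_j\to1$, we may instead choose $j=j(N)$ for every $N$ so that $x\to t^{-2\theta}$. The numbers $\chi_j$ lie between positive constants, so the lower limit is positive. If $R(T-)$ exists, then $\chi_j\to1$, and we obtain the sharp lower bounds along all $N$.

Step 2: The affine upper bound. Let $x_0=p^{-\theta}$, and use the filter of Pinsker type
\[
\hat f_j=f_j^0+m_j\bar X_j,\qquad m_j=\Big(1-\theta\big(\lambda_j/(x_0\Lambda)\big)^s\Big)_+ .
\]
Its squared bias is at most $\theta^2K^2(x_0\Lambda)^{-p}=\theta^2p\,x_0r_N^2$. The function $z(1-\theta z^s)_+^2$ is maximal at $z=1$, so $\lambda_jm_j^2\le(1-\theta)^2x_0\Lambda$. Any fixed finite set of modes contributes $O(N^{-2})=o(r_N^2)$ to the variance. By \eqref{sigma} and the definition of $R_*$, the variance is therefore at most $(1+o(1))(1-\theta)^2x_0r_N^2$, uniformly on $\Theta_s$. Finally, $x_0(\theta^2p+(1-\theta)^2)=x_0p/P=B_s^{\aff}$.
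\end{proof}

\section{The Bayes risk under correlated noise}

The lower bound above concentrates the noise on one mode. We now show that, for $s\ge2$, spreading it over several modes cannot make the problem harder. In this section $p\ge4$ and $B=B_s$.

\subsection{Auxiliary inequalities}

For $z>0$ and $v\ge0$, define
\[
H(z,v)=z^p(Pv-pz),\qquad \Phi(z)=1+\frac{4p}{P}S(z),\qquad k=\frac{7p}{2}.
\]
The function $H$ is homogeneous of degree $P$ and increasing in $v$. Define also
\begin{align*}
\kappa_1&=\max_{0\le v\le1}v^{P/2-1}(1-v)=\frac2P\Big(\frac{P-2}{P}\Big)^{P/2-1},\\
\kappa_2&=\max_{v\ge0}v^{P/2-1}\big(P-(P+1)v\big)=2\Big(\frac{P-2}{P+1}\Big)^{P/2-1},\qquad \Xi=\frac{\kappa_1\kappa_2}{B^P}.
\end{align*}

\begin{lemma}\label{lem:elem}
Let $p\ge4$ and $z>0$.
\begin{itemize}
\item[(a)] The number $\alpha=\Phi(z)^{P/2}$ satisfies $\alpha\ge1+2S(z)$ and $\alpha^2\ge1+k\alpha S(z)$.
\item[(b)] If $0<v\le\Phi(z)$, then $H(z,v)\max\{1,v^{-P/2}\}\le(1+kS(z))^{-1}$.
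\item[(c)] $1+\Xi\le k/2$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{The sharp risk bound}

\begin{theorem}\label{thm:key}
Let $p\ge4$, $\epsilon\ge0$ and $x_1,\dots,x_m>0$. Let $\Sigma$ be a positive semidefinite $m\times m$ matrix such that
\begin{equation}\label{corr}
\Sigma_{ii}\Sigma_{jj}\le(1+\epsilon)\big(1+S(x_i/x_j)\big)\Sigma_{ij}^2\qquad\text{for all }i,j .
\end{equation}
Let $X\sim\mathcal N(\vartheta,\Sigma)$, where $\vartheta$ belongs to $E=\{\vartheta:\sum_ix_i^p\vartheta_i^2\le1\}$. Then
\begin{equation}\label{key}
\inf_{\psi}\sup_{\vartheta\in E}\E|\psi(X)-\vartheta|^2\le(1+2p\epsilon)^{\theta}B\Big(\sum_i\frac{\Sigma_{ii}}{x_i}\Big)^{1-\theta},
\end{equation}
where the infimum is over bounded continuous maps $\psi:\mathbb R^m\to\mathbb R^m$.
\end{theorem}

\begin{proof}
The priors on $E$ form a weakly compact convex set. The integrated risk is affine and continuous in the prior, and convex and continuous in $\psi$ for the uniform norm. Sion's minimax theorem \cite{Sion} thus allows us to exchange the infimum over $\psi$ and the supremum over priors. Bounded continuous maps are dense in $L^2$ of the law of $X$. It therefore suffices to bound the Bayes risk $\mathcal B$ of an arbitrary prior on $E$. Below, expectations include the prior.

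Coordinates with $\Sigma_{ii}=0$ are observed exactly. Discarding them can only increase $\mathcal B$, so we assume $\Sigma_{ii}>0$ for all $i$. Write
\[
Y_i=X_i/\sqrt{\Sigma_{ii}}=\mu_i+Z_i,\qquad \mu_i=\vartheta_i/\sqrt{\Sigma_{ii}},\qquad y_i=1/x_i,\qquad \omega_i=x_i^p\Sigma_{ii},
\]
and let $v_i=\E(\mu_i-\E[\mu_i\mid Y])^2$. The $Z_i$ are jointly Gaussian with unit variance and independent of $\mu$. We have
\[
\sum_i\omega_i\mu_i^2\le1,\qquad \mathcal B=\sum_i\omega_iy_i^pv_i,\qquad V:=\sum_i\frac{\Sigma_{ii}}{x_i}=\sum_i\omega_iy_i^{P}.
\]
We may assume $\mathcal B>0$. Let $J=\{i:v_i>0\}$.

\medskip
Step 1: A bound on the weights. The best multiple of $Y_i$ gives $v_i\le\E\mu_i^2/(1+\E\mu_i^2)$. Hence $v_i<1$ and $\sum_i\omega_iv_i/(1-v_i)\le1$. Since $v^{P/2}\le\kappa_1v/(1-v)$ for $0\le v<1$,
\begin{equation}\label{mass}
\sum_i\omega_iv_i^{P/2}\le\kappa_1 .
\end{equation}

Step 2: Every coordinate carries information about every other. Fix $o\in J$. Put $c_i=\E[Z_iZ_o]$, which is nonzero by \eqref{corr}, and put $d_i=c_i^{-2}-1$. We claim that
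\begin{equation}\label{info}
v_o^P\sum_{i\in J}\frac{\omega_i}{\Delta_i}\le B^P,\qquad\text{where }\ \Delta_i=1+d_i+\Xi\,d_i\,(v_o/v_i)^{P/2}.
\end{equation}

Take $a_i\ge0$, $i\in J$, with $\sum_ia_i=1$. Write $Y_*=\sum_ia_iY_i/c_i=\mu_*+Z_*$, with $\mu_*=\sum_ia_i\mu_i/c_i$. Each variable $Z_i/c_i-Z_o$ is uncorrelated with $Z_o$ and has variance $d_i$. Thus $\E[Z_*Z_o]=1$ and $\E Z_*^2=1+\nu$, where $0\le\nu\le(\sum_ia_i\sqrt{d_i})^2$. The Cauchy--Schwarz inequality and \eqref{mass} give
\begin{equation}\label{tnu}
\mu_*^2\le t^2:=\sum_{i\in J}\frac{a_i^2(1+d_i)}{\omega_i},\qquad \nu\le\kappa_1\sum_{i\in J}\frac{a_i^2d_i}{\omega_iv_i^{P/2}} .
\end{equation}
The estimator $\hat\mu_*=\E[\mu_*\mid Y_*]$ has Bayes risk at most $(1+\nu)\rho(t/\sqrt{1+\nu})$. Estimate $\mu_o$ by $Y_o-(Y_*-\hat\mu_*)/(1+\nu)$. The error is
\[
\Big(Z_o-\frac{Z_*}{1+\nu}\Big)+\frac{\hat\mu_*-\mu_*}{1+\nu}.
\]
The first term is centered, is independent of $(\mu,Z_*)$, and has variance $\nu/(1+\nu)$. Consequently,
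\[
(1+\nu)v_o-\nu\le\rho\big(t/\sqrt{1+\nu}\big)\le B\big(t^2/(1+\nu)\big)^{\theta}.
\]
With $q(\nu)=v_o-\nu(1-v_o)$, this says that $(1+\nu)q_+^P\le B^Pt^2$.

Now regard $\nu\ge0$ as a variable. Since $(1+\nu)(1-v_o)=1-q$, wherever $q>0$ we have
\[
\frac{d}{d\nu}\big[(1+\nu)q^P\big]=-q^{P-1}\big(P-(P+1)q\big)\ge-\kappa_2q^{P/2}\ge-\kappa_2v_o^{P/2}.
\]
Integrating from $\nu=0$ and using \eqref{tnu}, we get
\[
v_o^P\le B^Pt^2+\kappa_2v_o^{P/2}\nu\le B^P\sum_{i\in J}\frac{a_i^2\Delta_i}{\omega_i}.
\]
Choosing $a_i$ proportional to $\omega_i/\Delta_i$ proves \eqref{info}.

\medskip
Step 3: Choice of the reference coordinate. Put $\tau=\mathcal B/V$. Then
\begin{equation}\label{lagr}
\sum_i\omega_iH(\tau y_i,v_i)=\tau^p(P\mathcal B-p\tau V)=\mathcal B^P/V^p>0 .
\end{equation}
In particular, $Pv_i>p\tau y_i$ for some $i\in J$. The continuous function
\[
\ell\mapsto\max_{i\in J}\Big\{v_i-\ell-\frac pP\,\frac{(\tau y_i-\ell)^2}{\tau y_i}\Big\}
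\]
is therefore positive at $\ell=0$, and it is negative at $\ell=1$. Choose a zero $\ell>0$, and an index $o\in J$ at which the maximum is attained. Set $z_i=\tau y_i/\ell$ and $\tilde v_i=v_i/\ell$. Then
\[
\tilde v_i\le\Phi(z_i)\quad(i\in J),\qquad \tilde v_o=\Phi(z_o).
\]

Step 4: A termwise comparison. Write $S_i=S(z_i)$ and $\alpha=\tilde v_o^{P/2}\ge1$. Since $(z_i+z_o)^2\le(1+z_i^2)(1+z_o^2)$, we have $1+S(z_i/z_o)\le(1+2S_o)(1+2S_i)$. Also $S(z_i/z_o)=S(x_i/x_o)$. Hence \eqref{corr} and Lemma \ref{lem:elem}(a) yield
\[
d_i\le2S_o+2\alpha S_i+\epsilon\alpha(1+kS_i).
\]
Using parts (b), (c) and (a) of Lemma \ref{lem:elem} in turn, we obtain for $i\in J$
\begin{align*}
H(z_i,\tilde v_i)\,\Delta_i&\le\frac{1+d_i+\Xi\alpha d_i}{1+kS_i}\le\frac{1+\frac k2\alpha d_i}{1+kS_i}\\
&\le\frac{1+k\alpha S_o+k\alpha^2S_i}{1+kS_i}+\frac k2\epsilon\alpha^2\le(1+2p\epsilon)\,\alpha^2 .
\end{align*}
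Multiplying by $\ell^P$ gives $H(\tau y_i,v_i)\le(1+2p\epsilon)v_o^P/\Delta_i$. For $i\notin J$, the quantity $H(\tau y_i,v_i)$ is negative. Now \eqref{lagr} and \eqref{info} give $\mathcal B^P/V^p\le(1+2p\epsilon)B^P$, which is \eqref{key}.
\end{proof}

\begin{remark}
The correlation hypothesis is essential. Take $x_i=1$ and $\Sigma=(pm)^{-1}I$. As $m\to\infty$, the minimax risk tends to the linear minimax risk $1/P$ \cite{Pin}, so \eqref{key} with $\epsilon=0$ would require the constant $B_s^{\aff}$. The gain of nonlinear estimation in \eqref{model} is thus due to the correlations in Lemma \ref{lem:corr}.
\end{remark}

\section{Two-stage estimation}

The rules in Theorem \ref{thm:key} depend on the covariance, and hence on $g$. We remove this dependence in two stages. The first stage uses the sample covariance to reduce the problem to a fixed finite dimension. The second applies a nonlinear rule to the sample mean. Throughout, $s\ge2$ and, after a translation, $f^0=0$.

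Fix $\epsilon\in(0,1)$. Choose an integer $m$ so large that the number $\eta$ defined by $(1+\eta)^m=\epsilon^{-2}$ satisfies $\eta\le\epsilon^2/44$. Put
\[
x_l=\epsilon(1+\eta)^{l-1},\qquad I_l=\{j:\ x_l\Lambda\le\lambda_j<x_{l+1}\Lambda\},\qquad I=I_1\cup\dots\cup I_m .
\]
Thus $I$ is the finite set of modes with $\epsilon\Lambda\le\lambda_j<\Lambda/\epsilon$. Let $\mathcal S$ be the compact set of positive semidefinite $m\times m$ matrices that satisfy \eqref{corr} and $\sum_l\Sigma_{ll}/x_l\le(1+\epsilon)^2$. Neither $m$ nor $\mathcal S$ depends on $N$ or $g$. Matrix norms in this section are Frobenius norms.

\subsection{The first stage}

The noise in $(\bar X_j/r_N)_{j\in I}$ has the law of $\zeta=(\sigma_jZ(\lambda_j)/(Nr_N))_{j\in I}$. Let $Q$ be its covariance matrix, with blocks $Q_{ll'}$ indexed by $I_l\times I_{l'}$, and let $q_l=\operatorname{tr}Q_{ll}$.

Let $\hat Q$ be the unbiased sample covariance of the $N^2$ vectors $(X_j^{(i)}/(Nr_N))_{j\in I}$. Because the sample is Gaussian, $\hat Q$ is independent of $\bar X$. Choose measurably a unit eigenvector $e_l$ for the largest eigenvalue of $\hat Q_{ll}$, and extend it by zero to $\mathbb R^I$. If $I_l$ is empty, put $e_l=0$. Define
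\[
\Sigma_{ll'}=\langle e_l,Qe_{l'}\rangle,\qquad \hat\Sigma_{ll'}=\langle e_l,\hat Qe_{l'}\rangle .
\]

\begin{lemma}\label{lem:first}
For all sufficiently large $N$, uniformly in $\|g\|\le M$, we have $\sum_lq_l\le2/\epsilon$. Moreover, there is an event $\mathcal E$, determined by $\hat Q$ and of probability at least $1-2m^2N/(N^2-1)$, on which
\[
\Sigma\in\mathcal S,\qquad \sum_l(q_l-\Sigma_{ll})\le\epsilon,\qquad \|\hat\Sigma-\Sigma\|\le\frac{2}{\epsilon\sqrt N}.
\]
\end{lemma}
\begin{proof}
For large $N$, every $j\in I$ satisfies $(\lambda_jb_j)^2\ge R_*^2/(1+\epsilon)$. Then \eqref{sigma} and \eqref{scales} give
\[
q_l\le(1+\epsilon)\,x_{l+1}M^{-2}\sum_{j\in I_l}g_j^2 .
\]
Hence $\sum_lq_l\le2/\epsilon$ and $\sum_l\Sigma_{ll}/x_l\le\sum_lq_l/x_l\le(1+\epsilon)^2$.

Let $\mathcal E$ be the event that $\|\hat Q_{ll'}-Q_{ll'}\|\le\sqrt{q_lq_{l'}/N}$ for all $l,l'$. The $(j,j')$ entry of $\hat Q$ has variance at most $2Q_{jj}Q_{j'j'}/(N^2-1)$. Markov's inequality gives the stated probability. On $\mathcal E$, the bound for $\hat\Sigma-\Sigma$ is immediate.

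Put $U_l=Z(x_l\Lambda)$. By Lemma \ref{lem:corr}, $\E(Z(\lambda_j)-U_l)^2\le\eta^2$ for $j\in I_l$. Therefore the $l$th block of $\zeta$ can be written as
\begin{equation}\label{rank}
\zeta^l=a^lU_l+\zeta^l_{\rm rem},\qquad |a^l|^2=q_l,\qquad \E|\zeta^l_{\rm rem}|^2\le\eta^2q_l,
\end{equation}
with a deterministic vector $a^l$. In particular, the largest eigenvalue of $Q_{ll}$ is at least $(1-\eta)^2q_l$. If $2N^{-1/2}\le\eta$, then on $\mathcal E$
\[
(1-3\eta)q_l\le\Sigma_{ll}\le q_l .
\]
Summing over $l$ gives $\sum_l(q_l-\Sigma_{ll})\le6\eta/\epsilon\le\epsilon$.

It remains to check \eqref{corr}. Treat the $e_l$ as fixed vectors. By \eqref{rank},
\[
(1-4\eta)\sqrt{q_l}\le\sqrt{\Sigma_{ll}}-\eta\sqrt{q_l}\le|\langle e_l,a^l\rangle|\le\sqrt{q_l}.
\]
Let $c_{ll'}=(1+S(x_l/x_{l'}))^{-1/2}$. Then $c_{ll'}\ge\epsilon$, because all ratios $x_l/x_{l'}$ lie in $[\epsilon^2,\epsilon^{-2}]$. Lemma \ref{lem:corr} and \eqref{rank} give
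\[
|\Sigma_{ll'}|\ge\big((1-4\eta)^2c_{ll'}-3\eta\big)\sqrt{q_lq_{l'}}\ge\Big(1-\frac\epsilon4\Big)c_{ll'}\sqrt{\Sigma_{ll}\Sigma_{l'l'}} .
\]
Since $(1-\epsilon/4)^{-2}\le1+\epsilon$, condition \eqref{corr} follows.
\end{proof}

\subsection{The second stage}

Put $B_{s,\epsilon}=(1+2p\epsilon)^\theta(1+\epsilon)^{2(1-\theta)}B_s+\epsilon$. By Theorem \ref{thm:key}, every covariance in $\mathcal S$ admits a bounded continuous rule whose maximal risk over $E$ is less than $B_{s,\epsilon}$. The risk of such a rule is jointly continuous in the mean and the covariance, by dominated convergence. Since $E$ is compact, the same bound holds for all nearby covariances.

By compactness of $\mathcal S$, we can therefore choose finitely many centers $\Sigma^{(a)}$, radii $\varpi_a>0$ and bounded continuous rules $\psi^{(a)}$ with two properties. The open balls with centers $\Sigma^{(a)}$ and radii $\varpi_a$ cover $\mathcal S$. The rule $\psi^{(a)}$ has maximal risk at most $B_{s,\epsilon}$ for every covariance within distance $3\varpi_a$ of $\Sigma^{(a)}$.

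Let $\hat a$ be the first index with $\|\hat\Sigma-\Sigma^{(a)}\|<2\varpi_a$, and let $\hat a=1$ if there is none. Write $\bar X_I=(\bar X_j)_{j\in I}$ and $Y_l=\langle\bar X_I,e_l\rangle/r_N$. The estimator is
\begin{equation}\label{est}
\left\{\begin{aligned}
\hat f_j&=\bar X_j, &&\lambda_j<\epsilon\Lambda,\\
\hat f_I&=\bar X_I+r_N\sum_{l=1}^m\big(\psi^{(\hat a)}_l(Y)-Y_l\big)e_l,\\
\hat f_j&=0, &&\lambda_j\ge\Lambda/\epsilon .
\end{aligned}\right.
\end{equation}
It uses $s$, $K$ and $M$, but not $g$. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, let $s\ge2$ and $K,M>0$. Then
\[
\limsup_{N\to\infty}\ \frac{\displaystyle\inf_{\hat f}\ \sup_{\|f-f^0\|_s\le K,\ \|g\|\le M}\E\|\hat f-f\|^2}{K^{\frac{2}{2s+1}}\Big(\dfrac{M}{\sqrt2\,R_*N}\Big)^{\frac{4s}{2s+1}}}=B_s=\sup_{t>0}\,t^{-\frac2{2s+1}}\rho(t).
\]
If $R(T-)$ exists, then $R_*=R(T-)$ and the upper limit is a limit. Both assertions hold for affine estimators with the strictly larger constant $B_s^{\aff}$ of \eqref{Bdef}.
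\end{theorem}

\begin{proof}
By Theorem \ref{thm:low} and \eqref{Bbounds}, it remains to prove $\limsup r_N^{-2}\RR_N\le B_s$. We bound the risk of \eqref{est} uniformly on $\Theta_s$.

Step 1: The modes outside $I$. By \eqref{sigma}, the low modes contribute at most
\[
\frac{\epsilon\Lambda M^2}{2c_0^2N^2}=\epsilon(R_*/c_0)^2r_N^2 .
\]
The high modes contribute at most $K^2(\Lambda/\epsilon)^{-p}=\epsilon^pr_N^2$.

Step 2: The modes in $I$. Put $\vartheta_l=\langle f_I,e_l\rangle/r_N$. Since $\lambda_j\ge x_l\Lambda$ on $I_l$,
\[
\sum_lx_l^p\vartheta_l^2\le r_N^{-2}\Lambda^{-p}\sum_j\lambda_j^pf_j^2\le1 .
\]
Thus $\vartheta\in E$. Conditionally on $\hat Q$, the vectors $e_l$ and the index $\hat a$ are fixed, and $Y\sim\mathcal N(\vartheta,\Sigma)$. Splitting the error along the $e_l$ and their orthogonal complement gives
\begin{equation}\label{split}
r_N^{-2}\,\E\big[|\hat f_I-f_I|^2\mid\hat Q\big]\le\E\big[|\psi^{(\hat a)}(Y)-\vartheta|^2\mid\hat Q\big]+\sum_l(q_l-\Sigma_{ll}).
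\end{equation}
Take $N$ so large that Lemma \ref{lem:first} applies and $2/(\epsilon\sqrt N)<\min_a\varpi_a$. On $\mathcal E$ we have $\Sigma\in\mathcal S$. Hence some index meets the condition defining $\hat a$, and $\|\Sigma-\Sigma^{(\hat a)}\|<3\varpi_{\hat a}$. So \eqref{split} is at most $B_{s,\epsilon}+\epsilon$ on $\mathcal E$.

Outside $\mathcal E$, \eqref{split} is bounded by a constant that does not depend on $N$, $f$ or $g$. Indeed, there are finitely many rules, each is bounded, $E$ is bounded, and $\sum_lq_l\le2/\epsilon$. The probability of this case tends to zero uniformly.

Step 3: Conclusion. The two steps give
\[
\limsup_{N\to\infty}r_N^{-2}\sup_{\Theta_s}\E\|\hat f-f\|^2\le B_{s,\epsilon}+\epsilon+\epsilon(R_*/c_0)^2+\epsilon^p .
\]
The right side tends to $B_s$ as $\epsilon\to0$. Letting $\epsilon$ decrease slowly enough with $N$ produces a single sequence of estimators that attains the constant.
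\end{proof}

\begin{remark}
The lower bound in Theorem \ref{thm:low} remains valid when $g$ is revealed to the estimator. Hence knowing $g$ does not change the constant in the worst case over $\|g\|\le M$. For a particular smoother $g$, faster rates are possible.
\end{remark}

\section{Conclusions}

Under Assumption \ref{ass}, the three questions have the following answers.
\begin{itemize}
\item {\bf Order (Q1):} The minimax mean squared error on $\Theta_s$ has order $N^{-4s/(2s+1)}$ for every $s>0$. On the class $\Theta_2$ of \cite{SZ} this is $N^{-8/5}$, and Tikhonov regularization attains it.
\item {\bf Constant (Q2):} For $s\ge2$ the sharp constant is $B_s$, and it is attained without knowledge of $g$. It is an upper limit in general, and a limit when $R(T-)$ exists.
\item {\bf Affine methods (Q3):} For $s\ge2$ the best affine estimator loses exactly the factor $B_s^{\aff}/B_s\in(1,5/4]$.
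\end{itemize}

Two limitations remain. For $0<s<2$ we have only placed the constant between $B_s$ and $B_s^{\aff}$. This range includes $s=1$, which on smooth domains is the usual space $H^2(D)\cap H^1_0(D)$. Also, the rules in the second stage come from a minimax theorem and a compactness argument, and we do not give an efficient algorithm for computing them.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:elem}}\label{app}

\begin{proof}
(a) Put $u=4pS(z)/P$, so that $\alpha=(1+u)^{P/2}$. Bernoulli's inequality gives $\alpha\ge1+2pS(z)\ge1+2S(z)$. Since $P\ge4$ and $\sinh$ is convex on $[0,\infty)$,
\[
\alpha-\alpha^{-1}=2\sinh\Big(\frac P2\log(1+u)\Big)\ge\frac P4\big((1+u)^2-(1+u)^{-2}\big).
\]
The derivative of $x^2-x^{-2}$ is $2(x+x^{-3})\ge8\cdot3^{-3/4}>7/2$. Hence $\alpha-\alpha^{-1}\ge\frac78Pu=kS(z)$.

\medskip
(b) For $v\le\Phi(z)$ we have $H(z,v)\le H(z,\Phi(z))=z^{p-1}(p-(p-1)z)$. We first show that
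\begin{equation}\label{A1}
z^{p-1}\big(p-(p-1)z\big)\big(1+kS(z)\big)\le1 .
\end{equation}
This is trivial for $z\ge p/(p-1)$. Otherwise put $u=1-z$. The logarithmic derivative in $u$ of the left side equals
\[
-\frac{pu}{8}\cdot\frac{(8p-22)-(22p-29)u+7(p^2-1)u^2}{(1-u)\,\big(1+(p-1)u\big)\,\big(1-u+\frac{7p}8u^2\big)} .
\]
The denominator is positive. With $p=4+a$ and $a\ge0$, the discriminant of the quadratic in the numerator is
\[
-719-3004a-1588a^2-224a^3<0 .
\]
So the left side of \eqref{A1} is maximal at $u=0$, where it equals one. This proves \eqref{A1}, and hence (b) for $v\ge1$.

For $v<1$, homogeneity and \eqref{A1} give
\[
v^{-P/2}H(z,v)=v^{P/2}H(z/v,1)\le\frac{v^{P/2}}{1+kS(z/v)} .
\]
The function $u\mapsto\log(1+kS(e^u))$ has derivative
\[
\frac{k\sinh(u/2)\cosh(u/2)}{\cosh^2(u/2)+(k-1)\sinh^2(u/2)} .
\]
Its absolute value is at most $k/(2\sqrt{k-1})\le P/2$, because $k^2/(k-1)\le k+2\le P^2$. Hence $1+kS(z)\le v^{-P/2}(1+kS(z/v))$, and (b) follows.

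\medskip
(c) Put $a=(p-1)/2$. By \eqref{Bbounds},
\[
\Xi\le4\Big(1+\frac1a\Big)^{-a}\Big(1+\frac{3}{2a}\Big)^{-a}\Big(1+\frac1p\Big)^{p}\min\{(5/4)^{P},\pi^2\}.
\]
The two powers with exponent $-a$ decrease with $p$, while $(1+1/p)^p$ increases to $e$.

For $4\le p\le8$ this gives
\[
\Xi\le4\,(3/10)^{3/2}(9/8)^8(5/4)^P\le1.7\,(5/4)^P .
\]
The convex function $1+1.7\,(5/4)^{p+1}$ is less than $6.2$ at $p=4$ and less than $13.7$ at $p=8$. It is therefore below $7p/4=k/2$ on $[4,8]$.

For $p\ge8$ we get $\Xi\le4\,(49/90)^{7/2}e\pi^2<13$, so $1+\Xi<14\le k/2$.
\end{proof}

\end{document}
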